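# Finding Optimal Invariant Predictors in Gaussian Environments via Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph surgery uses a causal graph with hidden confounders to build predictors that do not change when specified mechanisms shift. Finding the best surgery estimator takes an exhaustive search, and the known polynomial-time method does not promise the best one. We study squared loss when the observed variables are Gaussian in each environment and the structural equations are unrestricted. We give an invariant predictor that is computed, to any accuracy, in polynomially many arithmetic operations by one semidefinite program. Its risk bound holds on every causal graph. On *saturated* graphs, with bidirected edges read as dependent errors, we characterize all invariant functionals and prove that no invariant predictor has smaller worst-case risk. These graphs include maximal ancestral graphs, and every graph has a canonical saturated supergraph. On them our predictor is at least as accurate as every surgery estimator in every Gaussian environment. The best surgery estimator is NP-hard to approximate within $n^{1-\varepsilon}$ on $n$ variables, and it can be worse than our predictor by an unbounded factor. On one family of instances, the two risks are governed by the independence number and the Lovász number of the same graph.

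## 1 INTRODUCTION

A predictor trained in one environment is often deployed in another, where some of the mechanisms that generate the data have changed. If a causal graph records which mechanisms may change, one can look for an invariant predictor, which would be learned identically in every environment. There are usually many. The central question is which one is best and whether it can be found efficiently.

One line of work selects features whose conditional relation to the target is invariant [16, 17]. Recent extensions allow hidden variables [13, 25]. Graph surgery [23] also admits identifiable interventional distributions, and [22, 23] give sufficient conditions for minimax optimality. The surgery algorithm searches exponentially many queries. Lee, Rahman and Kocaoglu [14] use maximum ancestral confounded sets (MACS) and greedy selection to avoid this search. They leave completeness and approximation guarantees open.

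Another line of work bounds the target risk directly, by optimizing over discrete causal models [9] or by assuming linear equations with additive shifts [12]. When the graph is unknown, finding an invariant feature set from data is NP-hard [6].

Suppose that a target $Y$ has four measurements $F_1,\dots,F_4$ with dependent errors, and that two settings $M_1,M_2$ vary across sites:

$$
Y\to F_i,\qquad F_i\leftrightarrow F_j\ (i\ne j),\qquad F_1\leftarrow M_1\leftrightarrow F_3,\qquad F_2\leftarrow M_2\leftrightarrow F_4 .
$$

*Figure 1: The edges of a graph with two conflicting pairs of features.*

The mechanism of each measurement is identifiable. However, a shift can change the error correlation of $F_1,F_3$ and that of $F_2,F_4$. A surgery estimator must therefore discard one member of each pair. This wastes information. The other four correlations are invariant, and they constrain the two unknown ones because a covariance matrix is positive semidefinite.

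We show that, for Gaussian environments on saturated graphs, this constraint captures everything an invariant predictor can use. Our contributions are as follows.

1. We show that the MACS of single variables and of pairs determine a summary of $O(n^2)$ invariant numbers. On saturated graphs, every invariant functional of a Gaussian environment is a function of this summary. No regularity of the functional is assumed.
2. We compute a predictor and a risk bound from the summary by semidefinite programming. The bound is valid on every graph. On saturated graphs it is optimal among all invariant predictors, linear or not. Under an additional graphical condition it also covers non-Gaussian shifts that have a density.
3. We show that on saturated graphs surgery estimators are rank-one feasible points of this program. Finding even an approximately best one is NP-hard, so the approximation question of [14] has a negative answer unless P = NP.

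Several ingredients come from earlier work. Our residual parameterization is a form of the one in [2, 18], and saturation adapts the maximal arid projection of [18]. Semidefinite programs for partially known covariances appear in sensor fusion [5]. Our lower bound starts from the parity construction for hedges [20] and its use in [3]. The freedom to hide information in a continuous variable is exploited in [7]. The new technical step is to send a signal through a hedge while both environments remain exactly Gaussian.

## 2 BACKGROUND

Let $G$ be an acyclic directed mixed graph on $V$, with $n=|V|$. Each vertex $v$ carries a real variable $X_v$, and the target is $Y=X_y$. A selection variable $S$ points into the set $M$ of *mutable* vertices. We write $G_B$ for an induced subgraph, $Pa$ for parents, and $An$ for ancestors, where $B\subseteq An(B)$. A *c-component* is a connected component of the bidirected edges.

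**Definition 2.1** (Structural causal model). An SCM for $G$ has equations $X_v=f_v(X_{Pa(v)},E_v)$, with measurable $f_v$ and errors in standard Borel spaces. The errors $E_B$ and $E_C$ are independent whenever $B$ and $C$ are disjoint and no bidirected edge joins them.

This is the dependent-error model of [26]. It contains the models with independent latent confounders used in [14]. It satisfies the global Markov property: m-separation implies conditional independence [26, Theorem 1].

**Definition 2.2** (Environments and invariant rules). Two laws are *linked* if they come from SCMs for $G$ with the same errors and the same $f_v$ for all $v\notin M$. A *Gaussian environment* is a nondegenerate Gaussian law generated by an SCM for $G$. A map on Gaussian environments is *invariant* if it agrees on linked ones. We write $P\sim P'$ if a finite chain of linked Gaussian environments joins $P$ to $P'$.

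A predictor is a measurable function $f$ of $X_{V\setminus y}$, with risk $R_P(f)=\mathbb E_P(Y-f)^2$. A *rule* maps a training law to a predictor. An invariant rule returns one predictor for a whole class of $\sim$. Its *worst-case risk* at $P$ is therefore the supremum of that predictor's risk over $P'\sim P$.

**Definition 2.3** (Derivable set and MACS). A *step* passes from a set $B$ to a subset that is ancestral in $G_B$ or is a union of c-components of $G_B$. A set is *derivable* if steps lead to it from $V$. We write $T_K$ for the smallest derivable set containing $K$.

Intersecting a sequence of steps with a fixed set gives a sequence of steps. Hence derivable sets are closed under intersection, and $T_K$ exists. For the same reason, if $C\subseteq B$ are both derivable, steps lead from $B$ to $C$.

To compute $T_K$, alternately keep the ancestors of $K$ and the c-components that meet $K$, until nothing changes. The set $T_v$ is the MACS of $v$ [14, 21]. It is the largest bidirected-connected set in which every vertex has a directed path to $v$ inside the set. We abbreviate $T_{\{u,v\}}$ to $T_{uv}$.

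**Definition 2.4** (Graph surgery estimator [14, 23]). A surgery estimator is an identifiable query $P(Y\mid do(X_Q),X_O)$ such that $O$ separates $y$ from $S$ after the edges into $Q$ are removed. It predicts by its mean.

We use the standard identification criterion [8, 10, 19, 24]. Let $Z\subseteq O$ be the maximal set that rule 2 of do-calculus moves into the intervention. Let $D$ be the ancestors of $\{y\}\cup(O\setminus Z)$ in $G_{V\setminus(Q\cup Z)}$. The query is identifiable exactly when every c-component of $G_D$ is derivable. It is then the conditional law of $Y$ given $X_{O\setminus Z}$ under the product of their c-factors. The *c-factor* of $C$ is the law of $X_C$ under intervention on all other variables.

## 3 FINDING OPTIMAL INVARIANT PREDICTORS IN POLYNOMIAL TIME

We first determine the invariant information and then optimize over it. Proofs are in Appendix A.

**Definition 3.1** (Stable variables and conflicts). A vertex $v$ is *stable* if $T_v\cap M=\emptyset$. Let $A$ be the set of stable vertices. Two stable vertices $u,v$ form a *conflict* if $T_{uv}$ is bidirected-connected and meets $M$.

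Let $P^B$ be the law obtained by replacing the variables outside $B$ with independent standard normals. The *residual* of $v$ is the function

$$
r_v=X_v-\mathbb E_{P^{T_v}}[X_v\mid X_{V\setminus v}].
$$

**Lemma 3.2.** *Let $P$ be a Gaussian environment and let $B$ be derivable.*

*(a) $P^B$ is a nondegenerate Gaussian law determined by $P$ and $G$.*

*(b) $r_v-X_v$ is affine in the variables of $(T_v\cup Pa(T_v))\setminus\{v\}$. Under $P$, the vector $r$ is centered with covariance $\Omega\succ0$.*

*(c) Under $P^B$, the vector $r_B$ has law $N(0,\Omega_{BB})$ and is independent of $X_{V\setminus B}$.*

*(d) For $u\neq v$, we have $\Omega_{uv}=0$ if $T_{uv}$ is not bidirected-connected or if $u\in T_v$.*

The *summary* of $P$ consists of the affine functions $r_v$ for $v\in A$, and the entries of $\Omega_{AA}$ outside the conflicts.

**Definition 3.3** (Saturated graph). $G$ is *saturated* if both of the following hold.

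1. Every vertex of $(T_v\cup Pa(T_v))\setminus\{v\}$ is a parent of $v$.
2. $u\leftrightarrow v$ whenever $T_{uv}$ is bidirected-connected, $u\notin T_v$ and $v\notin T_u$.

DAGs, directed maximal ancestral graphs and the maximal arid graphs of [18] are saturated.

**Lemma 3.4.** *Adding the edges required by Definition 3.3 turns any graph into a saturated one with the same derivable sets, stable vertices, conflicts and residuals. In a saturated graph, every conflict is a bidirected edge, and every Gaussian environment is generated by a linear SCM with errors $r$.*

**Theorem 3.5** (All invariants). *The summary is invariant on every graph. If $G$ is saturated, then $P\sim P'$ if and only if $P$ and $P'$ have the same summary. In that case a map on Gaussian environments is invariant if and only if it is a function of the summary.*

Let $a_v$ be the coefficient of $Y$ in $r_v$, for $v\in A$. Consider the following program over symmetric matrices indexed by $A$:

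$$
R^\star=\min\bigl\{\langle W,\Omega_{AA}\rangle:\ W\succeq0,\ \ a^\top Wa=1,\ \ W_{uv}=0\text{ on conflicts}\bigr\}.\tag{1}
$$

It depends only on the summary. We set $R^\star=\infty$ if $a=0$. For feasible $W$, define

$$
f_W=Y-(Wa)^\top r_A .
$$

The coefficient of $Y$ cancels, so $f_W$ is a predictor.

**Theorem 3.6** (Soundness). *On every graph, $R_{P'}(f_W)\le\langle W,\Omega_{AA}\rangle$ for every feasible $W$ and every $P'\sim P$.*

**Theorem 3.7** (Optimality). *If $G$ is saturated and $P$ is a Gaussian environment, then*

$$
\inf_f\ \sup_{P'\sim P}R_{P'}(f)=\sup_{P'\sim P}\operatorname{Var}_{P'}(Y\mid X_{V\setminus y})=R^\star ,
$$

*where the infimum is over all measurable predictors.*

Thus the rule that solves (1) has the least worst-case risk among all invariant rules, at every $P$ simultaneously.

### 3.1 RELATIONSHIPS WITH GRAPH SURGERY ESTIMATORS

**Theorem 3.8.** *Let $G$ be saturated. The error of any surgery estimator learned from a Gaussian environment $P$ equals $\pi^\top r_A$, where $\pi^\top a=1$ and the support of $\pi$ contains no conflict. Its risk is constant over $P'\sim P$ and is at least $R^\star$.*

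So each surgery estimator gives a rank-one feasible point $\pi\pi^\top$ of (1). The optimal $f_W$ is at least as accurate as all of them in each environment $P'\sim P$.

### 3.2 ALGORITHM DETAILS

**Algorithm 1: SDP4IP**$(G,M,y,P)$

1. Compute all $T_v$ and $T_{uv}$, and find the stable vertices and conflicts.
2. For each $v\in A$, follow the steps from $V$ to $T_v$, updating the Gaussian law by the regressions in Appendix A.1. Read off $r_v$.
3. If $a=0$, return **FAIL**.
4. Solve (1), taking the minimizer $W$ of least Frobenius norm.
5. Return $f_W$ and the bound $R^\star$.

Line 4 reads only the summary, so the rule is invariant. On a saturated graph, **FAIL** means that no predictor has finite worst-case risk.

The same method gives guarantees for non-Gaussian shifts. Call a pair $u,v$, possibly with $u=v$, *rigid* if the c-components of $u$ and $v$ in $G_{An(\{u,v\})}$ avoid $M$.

**Theorem 3.9.** *Let $P$ be a Gaussian environment on any graph, and let a feasible $W$ vanish outside the rigid pairs. Then $R_{P'}(f_W)\le\langle W,\Omega_{AA}\rangle$ for every law $P'$ that has a density and is linked to $P$.*

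These extra zeros can be imposed in (1). If every stable pair that is not a conflict is rigid, they cost nothing.

## 4 COMPLEXITY ANALYSIS

**Theorem 4.1** (SDP4IP complexity). *Suppose the covariance of $P$ has eigenvalues in $[2^{-L},2^L]$ and $a\neq0$. A feasible $W$ with value at most $(1+\varepsilon)R^\star$, and its predictor, can be computed in a number of arithmetic operations polynomial in $n$, $L$ and $\log(1/\varepsilon)$.*

Let $\alpha(H)$ be the independence number of an undirected graph $H$. Its Lovász number $\vartheta(H)$ is the maximum of $\mathbf 1^\top W\mathbf 1$ over $W\succeq0$ with trace one and zeros on the edges [15].

**Theorem 4.2** (Graph surgery complexity). *From any $H$ on $k$ vertices one can construct, in polynomial time, a saturated graph with $n=2k+2$ and one mutable vertex, together with a Gaussian environment with integer covariance, such that*

$$
\text{least risk of a surgery estimator}=\frac1{1+\alpha(H)},\qquad R^\star=\frac1{1+\vartheta(H)} .
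$$

*Consequently, for every $\varepsilon>0$ it is NP-hard to approximate the least surgery risk within a factor $n^{1-\varepsilon}$. On these instances the ratio of the two risks can be $n^{1-o(1)}$.*

## 5 A WORKED EXAMPLE

Return to Figure 1, with $M=\{M_1,M_2\}$. Each MACS is a single vertex, and the graph is saturated. The conflicts are $\{F_1,F_3\}$ and $\{F_2,F_4\}$. All other stable pairs are rigid.

The query $P(Y\mid do(M_1),F_1,F_3)$ is not identifiable, because $T_{\{F_1,F_3\}}$ contains $M_1$. Thus [14, Theorem 3.8], which asserts identifiability for unions of the children's MACS, needs an additional hypothesis. We do not use it.

Let $Y,M_1,M_2$ be independent standard normals, and set

$$
F_1=Y+M_1+r_1,\quad F_2=Y+M_2+r_2,\quad F_3=Y+r_3,\quad F_4=Y+r_4 .
$$

The errors are Gaussian, independent of $Y,M_1,M_2$, and have unit variances. Their only nonzero covariances are $\Omega_{12}=\Omega_{23}=\Omega_{34}=\rho$ and $\Omega_{14}=-\rho$, with $0<\rho<1/\sqrt2$.

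By Theorem 3.8, the error of a surgery estimator combines the residual of $Y$ with at most two of the $r_i$. Its risk is therefore at least $(1+2/(1-\rho))^{-1}>1/8$.

Now take $p=(1,-\sqrt2,1,0)$ and $q=(1,0,-1,\sqrt2)$, as in the sum-of-squares proof of Tsirelson's bound. The matrix $W=(pp^\top+qq^\top)/(8-4\sqrt2)$, padded with zeros for $Y$, is feasible. Hence

$$
R^\star\le\frac{8-8\sqrt2\rho}{8-4\sqrt2}<4(1-\sqrt2\rho).
$$

This tends to zero as $\rho\to1/\sqrt2$. So graph surgery loses an unbounded factor on seven variables. By Theorem 3.9, our bound here holds under every shift with a density.

## 6 CONCLUSION

For Gaussian environments on saturated graphs, the best invariant predictor can be computed efficiently, although the best surgery estimator is NP-hard even to approximate.

The optimality theorem has limits. It concerns invariant rules, and a non-invariant method facing a single shift may do better. It uses dependent errors and unrestricted measurable mechanisms, so further assumptions such as linear equations can give more invariants. For an unsaturated graph, it proves optimality only for the saturated supergraph. Finding the optimum on unsaturated graphs, and for non-Gaussian training data, remains open.

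## A PROOFS

### A.1 PROOF OF LEMMA 3.2

Suppose $P^B$ is a nondegenerate Gaussian. Let $\mathcal L_B$ be the $|B|$-dimensional space of affine functions that, under $P^B$, are centered and uncorrelated with $X_{V\setminus B}$. List $V\setminus B$ first and then $B$ in a topological order. The *innovation* $\nu_v$ is $X_v$ minus its regression on its predecessors. The innovations of the vertices in $B$ form an orthogonal basis of $\mathcal L_B$.

Consider a step from $B$ to $C$. If $C$ is ancestral, choose the order so that $C$ precedes $B\setminus C$. Add a fair binary root that points into $B\setminus C$ and decides whether these variables are randomized. Its two values give $P^B$ and $P^C$.

Let $v\in C$. A path from this root to $v$ that is open given the predecessors of $v$ must continue from $B\setminus C$ to $v$ along bidirected edges through those predecessors. No such path exists. By the Markov property, a single kernel is a conditional law of $X_v$ given its predecessors under both $P^B$ and $P^C$.

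Under $P^C$, each $X_v$ with $v\notin C$ is standard normal and independent of its predecessors. Induction along the order now shows that $P^C$ is a nondegenerate Gaussian. Indeed, at each stage the predecessors have a density, so the common kernel agrees almost surely with the Gaussian regression under $P^B$.

In this order, the innovations of $P^C$ are $X_v$ for $v\notin C$, and $\nu_v$, with unchanged variance, for $v\in C$. Hence $\{\nu_v:v\in C\}$ is a basis of $\mathcal L_C$. So $\mathcal L_C\subseteq\mathcal L_B$, and covariances on $\mathcal L_C$ agree under the two laws.

Starting from $P^V=P$ proves (a). It also shows that $\mathcal L_C\subseteq\mathcal L_B$ for all derivable $C\subseteq B$, and that covariances on $\mathcal L_B$ may be computed under $P$.

The vertex $v$ is last in every topological order of $T_v$, so $r_v\in\mathcal L_{T_v}\subseteq\mathcal L_V$. Under $P^{T_v}$, the variables outside $T_v\cup Pa(T_v)$ are independent of those inside. Hence they do not occur in $r_v$, and the map $X\mapsto r$ is unit triangular. This proves (b).

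For $v\in B$ we have $T_v\subseteq B$, so $r_v\in\mathcal L_B$. This proves (c).

If $T_{uv}$ is not bidirected-connected, then $u$ and $v$ lie in different c-components of it. The corresponding spaces contain $r_u$ and $r_v$ and are spanned by disjoint sets of innovations, so $\Omega_{uv}=0$. If $u\in T_v\setminus\{v\}$, then $r_u$ does not involve $X_v$. Under $P^{T_v}$, the residual $r_v$ is uncorrelated with every other variable, so (c) gives $\Omega_{uv}=0$. ∎

### A.2 PROOF OF LEMMA 3.4

Let $B$ be derivable. If an added edge $w\to v$ lies in $B$, then $T_v\subseteq B$, so $w$ was already an ancestor of $v$ in $G_B$. If an added edge $u\leftrightarrow v$ lies in $B$, then $T_{uv}\subseteq B$, so $u$ and $v$ already shared a c-component.

By induction, the available steps are unchanged. So are the sets $T_K$, their c-components, and the residuals. Since $T_w\subseteq T_v$ for $w\in T_v$, the set $T_v\cup Pa(T_v)$ is unchanged too. The new graph is therefore saturated.

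If $u,v$ form a conflict and $u\in T_v$, then $T_{uv}\subseteq T_v$ avoids $M$, a contradiction. Likewise $v\notin T_u$. In a saturated graph this gives $u\leftrightarrow v$. Finally, in a saturated graph, Lemma 3.2(b) and (d) show that the equations defining $r$ form a linear SCM for $G$. ∎

### A.3 THE UPPER BOUNDS

**Invariance of the summary.** If $B\cap M=\emptyset$, linked environments have the same $P^B$. Taking $B=T_v$ shows that $r_v$ and $\Omega_{vv}$ are invariant for stable $v$. Now let $u,v$ be stable and not a conflict. Either $T_{uv}$ is disconnected, and then $\Omega_{uv}=0$ in every Gaussian environment, or $T_{uv}$ avoids $M$, and then Lemma 3.2(c) shows that $\Omega_{uv}$ is invariant. This proves the first assertion of Theorem 3.5.

**Proof of Theorem 3.6.** Cauchy–Schwarz and $a^\top Wa=1$ give the pointwise bound

$$
(Y-f_W)^2=(a^\top Wr_A)^2\le r_A^\top Wr_A.\tag{2}
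$$

The expectation of the right side involves only the summary. ∎

**Proof of Theorem 3.9.** For a rigid pair $u,v$, let $B$ be the union of their c-components in $G_{An(\{u,v\})}$. It is derivable in two steps. By A.1, $r_u$ and $r_v$ are linear combinations of the innovations $\nu_w$, $w\in B$, formed under $P$ within $An(\{u,v\})$.

The path argument of A.1, with $S$ as the root, gives a common conditional law of $X_w$ given its predecessors under $P$ and $P'$. As $P'$ has a density, each $\nu_w$ keeps its normal law and remains independent of its predecessors. Thus $(r_u,r_v)$ has the same law under $P$ and $P'$. Take expectations in (2). ∎

**Proof of Theorem 3.8.** Use $Z$ and $D$ from Section 2. We first show that $D\cap M=\emptyset$. Otherwise, take a directed path in $D$ from a mutable vertex to $\{y\}\cup(O\setminus Z)$, stop at its first vertex $w$ in that set, and prefix the edge from $S$.

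If $w=y$, this path is open given $O$. If $w\ne y$, rule 2 fails for $w$. So an open path avoiding $Q\cup Z$ joins $y$ to $w$ and has an arrowhead at $w$. Concatenating the two gives an open walk from $S$ to $y$. Both cases contradict Definition 2.4.

The c-components $D_i$ of $D$ are derivable and avoid $M$. Hence $D\subseteq A$, and no $D_i$ contains a conflict. No conflict joins different $D_i$, since conflicts are bidirected edges.

By Lemma 3.2(c), under the product of the c-factors, $r_D$ is a centered Gaussian vector for every fixed $x_{V\setminus D}$. The estimator's error is affine and has mean zero for every such value. Writing it in the coordinates $(r_D,x_{V\setminus D})$ shows that it equals $\pi^\top r_A$, with $\pi$ supported on $D$. Its coefficient of $Y$ is one, so $\pi^\top a=1$. Its risk is $\langle\pi\pi^\top,\Omega_{AA}\rangle$, which is invariant and at least $R^\star$. ∎

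### A.4 SENDING A SIGNAL THROUGH A HEDGE

Fix a linear Gaussian SCM for $G$, called the *base model*, with error covariance $\bar\Omega\succ0$. Let $\tau^2$ be the least eigenvalue of $\bar\Omega$. Write the errors as $E^0+\tau Z$, where $E^0\sim N(0,\bar\Omega-\tau^2I)$ and the $Z_v$ are independent private standard normals. Then $X_v=\mu_v+\tau Z_v$, where $\mu_v$ depends on $X_{Pa(v)}$ and $E^0_v$.

For $T\subseteq V$, the *frozen system* conditions on $E^0$ and fixes $X_{V\setminus T}$ by intervention. Suppose the mechanisms outside $T$ are those of the base model. Given $E^0$, the observed law is then

$$
\Bigl(\prod_{v\notin T}\varphi_\tau(x_v-\mu_v)\,dx_v\Bigr)\times\bigl(\text{frozen law of }X_T\text{ at }x_{V\setminus T}\bigr),\tag{3}
$$

where $\varphi_\tau$ is the $N(0,\tau^2)$ density. To see this, condition also on all noise used in $T$, and integrate it out afterwards. It therefore suffices to match frozen laws.

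**Lemma A.1.** *Let $T$ be bidirected-connected. Let $K\subset T$ be one vertex, or two vertices joined by a bidirected edge. Suppose that $K$ has no children in $T$, that every vertex of $N=T\setminus K$ has a child in $T$, and that $m\in N\cap M$.*

*Using new noise that is private or shared along a bidirected edge, one can replace the mechanisms of $N$ so that only the mechanism of $m$ depends on a sign $e\in\{\pm1\}$, and the following holds. Each $v\in K$ can compute signs $\xi_{v,k}$, $k\ge k_0$, from its parents and its noise. In every frozen system, $X_N$ has its base law and*

$$
\mathbb E\Bigl[\prod_{v\in K}\xi_{v,k}\Bigm|X_N\Bigr]=e\kappa_k ,
$$

*where the constants $\kappa_k\in(0,1]$ satisfy $\sum_k(1-\kappa_k)<\infty$.*

*Proof.* We place parity signals in the binary digits of the variables. These digits are slightly biased, so we add further channels that cancel the bias exactly.

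**Digits.** Encode the $k$-th binary digit of the fractional part of $X_w$ by $\beta_{w,k}\in\{\pm1\}$. Let $\theta_{w,k}$ be its mean in the base model, given $\mu_w$ and the earlier digits. The fractional part has a wrapped normal density. Its logarithm is Lipschitz with a constant $c_\tau>0$ independent of $\mu_w$. Comparing the two halves of a dyadic interval gives

$$
|\theta_{w,k}|\le h_k:=c_\tau2^{-k}.
$$

Put $q=|N|$, $\eta_k=h_k^{1/(2q)}$ and $\rho_k=1-h_k-2^q\eta_k$. Choose $k_0$ so that $\rho_k>0$ for all $k\ge k_0$. We suppress the index $k$ where possible.

**Channels.** There is one channel for each $k\ge k_0$ and each $J\subseteq N$. In each channel, put independent fair signs on the edges of a bidirected spanning tree of $T$. Let $\phi_{v,J}$ be the product of the signs at $v$. Then $\prod_{v\in T}\phi_{v,J}=1$, and the signs $\phi_{w,J}$ for $w\in N$ are independent and fair.

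Assign to each $w\in N$ one of its children in $T$. Set $d_{w,J}=1$ if $w\in J$, and $d_{w,J}=\beta_w$ otherwise. Each $v\in T$ computes

$$
\sigma_{v,J}=\phi_{v,J}\prod_{w\text{ assigned to }v}d_{w,J},
$$

and $m$ multiplies its result by $e$. Multiplying over $T$ gives

$$
\prod_{v\in K}\sigma_{v,J}=e\prod_{w\in N}\sigma_{w,J}\,d_{w,J}.\tag{4}
$$

**Mechanisms.** Each $w\in N$ draws its digits in order. For $k<k_0$ it uses the base conditional law. For $k\ge k_0$ it draws $\beta_w$ with mean $\theta_w+\sum_Jc_{w,J}\sigma_{w,J}$, where

$$
c_{w,J}=\begin{cases}\rho,&J=\emptyset,\\ \eta,&J\ne\emptyset,\ w\notin J,\\ \eta\,\theta_w/h,&w\in J.\end{cases}
$$

This mean has absolute value at most $h+\rho+2^q\eta=1$. Finally, $w$ draws its integer part from the base conditional law given the fractional part.

Process $N$ in topological order in the frozen system. The array of signs $\sigma_{w,\cdot}$ is independent and fair given all earlier arrays and variables, because the array $\phi_{w,\cdot}$ is. The joint law is thus the same as if all these arrays were exogenous.

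Averaging over the signs shows that each digit has its base conditional law. Hence $X_N$ has its base law. Moreover, the signs at position $(w,k)$ affect $X_N$ only through $\beta_{w,k}$. By Bayes' rule, different positions are independent given $X_N$, and

$$
\mathbb E[\sigma_{w,J}\mid X_N]=\frac{c_{w,J}\,\beta_w}{1+\theta_w\beta_w}.
$$

Substituting in (4) gives

$$
\mathbb E\Bigl[\prod_{v\in K}\sigma_{v,J}\Bigm|X_N\Bigr]=e\,g_J\,\frac{\prod_{w\in J}\theta_w\beta_w}{\prod_{w\in N}(1+\theta_w\beta_w)},\tag{5}
$$

where $g_\emptyset=\rho^q$ and $g_J=h^{1/2-|J|}$ for $J\ne\emptyset$.

**Cancellation.** Put $\kappa_k=(\sum_J1/g_J)^{-1}$. The vertices of $K$ share an independent random set $J_k$, equal to $J$ with probability $\kappa_k/g_J$. They set $\xi_{v,k}=\sigma_{v,J_k}$. Since

$$
\sum_{J\subseteq N}\prod_{w\in J}\theta_w\beta_w=\prod_{w\in N}(1+\theta_w\beta_w),
$$

averaging (5) gives exactly $e\kappa_k$. Finally, $\kappa_k^{-1}=\rho_k^{-q}+\sum_{J\neq\emptyset}h_k^{|J|-1/2}$. Hence $0<1-\kappa_k=O(2^{-k/(2q)})$. ∎

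**Lemma A.2.** *Let $G$ be saturated. Each of the following gives a pair of linked Gaussian environments.*

*(a) Take the base model, and the model in which one unstable variable is replaced by an independent $N(0,s^2)$ variable, for any $s>0$.*

*(b) For a conflict $u,v$ and $|\delta|<\tau^2$, take the two models in which $\bar\Omega_{uv}$ is replaced by $\bar\Omega_{uv}\pm\delta$.*

*Proof.* (a) Let $v$ be the unstable vertex. If $v\in M$, change its mechanism. Otherwise apply Lemma A.1 with $T=T_v$ and $K=\{v\}$. We have $\Pr(\xi_{v,k}\ne e)=(1-\kappa_k)/2$, so Borel–Cantelli gives $\xi_{v,k}\to e$ almost surely.

Let $v$ use its base equation if the limit is $+1$, and output fresh $N(0,s^2)$ noise otherwise. This mechanism does not depend on $e$. The two frozen laws are the required ones, and (3) finishes the proof.

(b) Take $T=T_{uv}$ and $K=\{u,v\}$. If $u$ had a child in $T$, then every vertex of $T$ would be an ancestor of $v$ in $G_T$. This would give $T\subseteq T_v$, contradicting stability. The same holds for $v$. With Lemma 3.4, all hypotheses of Lemma A.1 are met.

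Put $\gamma=\delta/\tau^2$. We must replace $(Z_u,Z_v)$ by a standard normal pair with correlation $e\gamma$, independent of $X_N$ in the frozen system. For such a pair, the law of $(|Z_u|,|Z_v|)$ does not depend on $e$. Given these magnitudes, each sign is fair, and the product of the signs has mean $et$, where

$$
t=\tanh\frac{\gamma|Z_u||Z_v|}{1-\gamma^2}\in(-1,1).
$$

Let $u$ and $v$ share the magnitudes and a fair sign $\chi$, drawn independently of all other noise. Both choose the least $k$ with $\kappa_k>|t|$. Vertex $u$ draws a private sign $\chi'$ with mean $t/\kappa_k$. They give their magnitudes the signs $\chi\chi'\xi_{u,k}$ and $\chi\xi_{v,k}$, respectively.

Given $X_N$ and the magnitudes, these signs are fair and their product has mean $et$. This is the required law. Only the mechanism of $m$ depends on $e$, and (3) applies. ∎

### A.5 PROOFS OF THEOREMS 3.5 AND 3.7

Let $G$ be saturated. A *completion* is a symmetric matrix $\Gamma$ that agrees with $\Omega_{AA}$ outside the conflicts. For a completion $\Gamma\succ0$ and $s>0$, define a law $P_{\Gamma,s}$ as follows. The stable variables obey the equations given by $r_A$, with errors $N(0,\Gamma)$. The unstable variables are $N(0,s^2)$, independent of each other and of these errors. By Lemma 3.4, this is a linear SCM for $G$.

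Represent $P$ by the linear SCM of Lemma 3.4. Applying Lemma A.2(a) to each unstable vertex gives $P\sim P_{\Omega_{AA},s}$.

The positive definite completions form an open convex set whose coordinates are the conflicts. On a segment between two of them, the least eigenvalue is bounded away from zero. Finitely many sufficiently small changes, one coordinate at a time, therefore lead from one endpoint to the other. Each is a link by Lemma A.2(b). Thus

$$
P\sim P_{\Gamma,s}\quad\text{for every completion }\Gamma\succ0\text{ and every }s>0.\tag{6}
$$

Two environments with the same summary have the same laws $P_{\Gamma,s}$. Together with A.3, this proves Theorem 3.5.

Reading off the coefficient of $Y^2$ in the log-density gives

$$
\operatorname{Var}_{P_{\Gamma,s}}(Y\mid X_{V\setminus y})=\bigl(a^\top\Gamma^{-1}a+s^{-2}\mathbf 1\{y\notin A\}\bigr)^{-1}.\tag{7}
$$

If $a=0$, then $y\notin A$, and (7) tends to infinity with $s$.

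Suppose $a\neq0$. The dual of (1) maximizes $t$ over completions satisfying $\Gamma\succeq t\,aa^\top$. The points $W=I/\|a\|^2$ and $(\Gamma,t)=(\Omega_{AA},0)$ are strictly feasible. By conic duality [1], both optima are attained and equal $R^\star>0$.

Let $\Gamma^\star$ be optimal and let $0<\varepsilon<1$. The completion $\Gamma=(1-\varepsilon)\Gamma^\star+\varepsilon\Omega_{AA}$ is positive definite and dominates $(1-\varepsilon)R^\star aa^\top$. Hence $a^\top\Gamma^{-1}a\le((1-\varepsilon)R^\star)^{-1}$.

Letting $s\to\infty$ and $\varepsilon\to0$ in (6) and (7) shows that the supremum of the conditional variances is at least $R^\star$. No predictor has risk below the conditional variance, and Theorem 3.6 gives the matching upper bound. This proves Theorem 3.7. ∎

### A.6 PROOF OF THEOREM 4.1

Line 1 computes $O(n^2)$ sets, each by $O(n)$ graph searches. For each vertex, line 2 takes at most $n$ proper steps, each costing $O(n^3)$ arithmetic operations.

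We next bound the conditioning. Let $\Sigma$ be the covariance of $P$. Every innovation of a vertex in a derivable set $B$ has the same variance under $P^B$ and $P$. It has a unit coefficient, so this variance is at least $2^{-L}$.

The product of these variances over $B$ is a conditional covariance determinant, so it does not depend on the order. It starts at $\det\Sigma$, and each step deletes some factors. Since $\Omega_{vv}$ is one of the factors for $T_v$, we get $\Omega_{vv}\le2^{2nL}$. Also $\det\Omega=\det\Sigma\ge2^{-nL}$. Hence the logarithm of the condition number $c$ of $\Omega_{AA}$ is polynomial in $n$ and $L$.

Rescale so that $\|a\|=1$. Within its affine constraints, the feasible set contains the Frobenius ball of radius $1/2$ about $I$. Every optimizer has trace at most $nc$, and $R^\star\ge\lambda_{\min}(\Omega_{AA})$. After imposing $\operatorname{tr}W\le2nc$, the ellipsoid method [1, Chapter 5] returns a feasible point of relative error $\varepsilon$ in a number of operations polynomial in $n$, $\log c$ and $\log(1/\varepsilon)$. ∎

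### A.7 PROOF OF THEOREM 4.2

Take variables $Y,M_0,Z_1,\dots,Z_k,F_1,\dots,F_k$, with only $M_0$ mutable. Add the following edges:

- $M_0\to Z_i\to F_i$ and $Y\to F_i$, for every $i$;
- all bidirected edges among $M_0,Z_1,\dots,Z_k$;
- $F_i\leftrightarrow F_j$, $Z_i\leftrightarrow F_j$ and $Z_j\leftrightarrow F_i$, for every edge $ij$ of $H$.

We have $T_{Z_i}=\{M_0,Z_i\}$, and every other MACS is a single vertex. In any pair without a bidirected edge, one member has no bidirected edge inside the pair's ancestral subgraph. Thus the graph is saturated, with $A=\{Y,F_1,\dots,F_k\}$.

For an edge $ij$ of $H$, the set $T_{\{F_i,F_j\}}=\{M_0,Z_i,Z_j,F_i,F_j\}$ is bidirected-connected. So the conflicts are exactly the edges of $H$. All other stable pairs are rigid.

Give every directed edge coefficient one, and use independent standard normal errors. Then $r_Y=Y$, $r_{F_i}=F_i-Y-Z_i$, $\Omega_{AA}=I$ and $a=(1,-1,\dots,-1)$.

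By Theorem 3.8, a surgery estimator has risk $\|\pi\|^2$, where $\pi^\top a=1$ and $\pi$ has at most $1+\alpha(H)$ nonzero entries. By Cauchy–Schwarz, this risk is at least $1/(1+\alpha(H))$. Equality is attained by intervening on $M_0,Z_1,\dots,Z_k$ and conditioning on the $F_i$ in a maximum independent set.

After changing signs and rescaling, (1) says that $1/R^\star$ is the Lovász number of $H$ with one isolated vertex added. This is $1+\vartheta(H)$, because $\vartheta$ is additive on disjoint unions [11].

Approximating $\alpha(H)$ within $k^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [27]. There is also an infinite family of graphs with $\vartheta(H)/\alpha(H)\ge k^{1-o(1)}$ [4]. Since $n=2k+2$, both consequences follow. ∎
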